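# Coherency in Swing Networks with Arbitrarily Steep Droop: Fixed Curves versus Retuned Gains

Claude

*Autonomous unpublished manuscript*

## Abstract

Machines in a tightly connected power network tend to share one frequency trajectory. Liu, Liu and You identified this trajectory with the blended dynamics and bounded the error, assuming that every local damping slope has both a lower and an upper limit. Their bound grows with the cube of the upper limit. We ask whether too much damping can really break coherence.

Consider a fixed number $N$ of buses with linearized power flows, started from a steady state. Per unit inertia, let damping slopes be at least $\mu>0$ and disturbance rates at most $C$. Let the algebraic connectivity $\lambda_2$ grow while the ratios of inertias and of nonzero Laplacian eigenvalues stay bounded. If each bus follows a fixed damping curve, the peak coherence error is $O(C/(\mu\sqrt{\lambda_2}))$ uniformly over all curves, however steep, and this order is optimal. If the slopes may be retuned in time, with no upper limit and no jumps in output power, the worst frequency spread over such networks and schedules is $\Theta(C\mu^{-N/2}\lambda_2^{(N-4)/4})$. It fails to vanish for four buses and grows with connectivity for five or more. For small enough disturbances, the fixed-curve bound and the retuned lower bound persist under sinusoidal power flows.

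## List of Symbols

| Symbol | Meaning |
|---|---|
| $\theta_i,\ \omega_i,\ \omega_b$ | Angle and frequency at bus $i$; blended frequency |
| $M_i,\ M_\Sigma,\ M_{\min}$ | Inertia at bus $i$; total and smallest inertia |
| $f_i,\ \xi_i$ | Damping curve and disturbance at bus $i$ |
| $B_{ij},\ L_B$ | Line sensitivities and their Laplacian |
| $\lambda_2,\ \lambda_N$ | Smallest nonzero and largest eigenvalues of $M^{-1}L_B$ |
| $\chi,\ \kappa$ | The ratios $M_\Sigma/M_{\min}$ and $\lambda_N/\lambda_2$ |
| $\mu$ | Lower limit on damping slope per unit inertia |
| $C,\ C_{\lim}$ | Supremum and limit superior in time of $\max_i\lvert\dot\xi_i\rvert/M_i$ |

## 1 Introduction

Reduced models of power systems rest on *coherency*, the tendency of strongly connected machines to have nearly equal frequencies [1]. Local frequency response, however, need not resemble the mild, constant damping of classical models. Switched loads give very steep droop curves, and converters can change their gains during operation. It matters whether coherency survives such controls.

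Most quantitative analyses of coherence use linear time-invariant buses, which may be homogeneous [2], proportional [3] or fully heterogeneous [4]. The work closest to ours is that of Liu, Liu and You [5]. They adapt the blended dynamics of multi-agent systems [6] to nonlinear heterogeneous swing equations with persistent disturbances, and prove that the coherence error is $O(\lambda_2^{-1/2})$. Their constant diverges as the damping curves steepen.

A second line of work treats monotone load control [7] and discontinuous on-off loads [8]. It establishes convergence under constant demand, but does not bound the coherence error under persistent disturbances.

A third line concerns parameters that change in time. Adaptive damping has been proposed for virtual synchronous machines [9]. Unbounded time-varying damping can prevent unforced oscillators from reaching equilibrium [10], and periodic variation of a line can cause parametric resonance [11]. These results do not determine how far a bounded disturbance can be amplified when only the local damping varies.

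We remove the upper limit on damping and find that the outcome depends on whether the slope is a function of frequency or of time. Under linearized flows and a positive lower limit on damping, our contributions are the following.

**A slope-independent coherence bound for fixed curves:** We bound the peak distance between the nodal frequencies and the blended dynamics without any upper limit on the slopes. Under uniform strengthening of the lines, the bound has the optimal order, and its leading constant is smaller than that of [5] even for linear damping.

**The exact worst-case order for retuned gains:** Among networks with bounded inertia and eigenvalue ratios, the worst frequency spread has order $\lambda_2^{(N-4)/4}$. High connectivity therefore guarantees coherence against unrestricted retuning exactly when $N\le3$.

The proofs borrow three ideas: Popov's integral of a static nonlinearity [12], the two-token potential that Coppersmith, Tetali and Winkler used for adversarially scheduled random walks [13], and induction on the number of subspaces, as in the boundedness and path-length theorems for products of projections [14, 15]. We prove the versions that we need.

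Section 2 fixes the model, Section 3 poses the question, and Section 4 defines retuned gains. Section 5 states the results and Section 6 concludes. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notations

The network is a connected undirected graph with $N\ge2$ buses and positive line weights $B_{ij}$. Set $M=\operatorname{diag}(M_i)>0$. We write $e_i$ for a coordinate vector, $\mathbf 1$ for the all-ones vector, $L_B^+$ for the pseudoinverse of $L_B$, and $|\cdot|$ for the Euclidean norm. Further,
$$|x|_M^2=x^TMx,\qquad |x|_B^2=x^TL_Bx,\qquad \bar x=\frac{\mathbf 1^TMx}{M_\Sigma},\qquad \operatorname{osc}x=\max_{i,j}(x_i-x_j).$$
The norm $|\cdot|_{M^{-1}}$ is defined likewise. The variational characterizations of $\lambda_2$ and $\lambda_N$ give
$$\max_i|x_i-\bar x|\le\frac{|x|_B}{\sqrt{M_{\min}\lambda_2}},\qquad |x|_B\le\tfrac12\sqrt{M_\Sigma\lambda_N}\,\operatorname{osc}x,\qquad |L_Bx|_{M^{-1}}\le\sqrt{\lambda_N}\,|x|_B. \tag{1}$$
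Multiplying all line weights by $k$ multiplies $\lambda_2$ by $k$ and leaves $\chi$ and $\kappa$ unchanged.

### 2.2 Swing Dynamics and Blended Dynamics

As in [5], each bus obeys
$$\dot\theta_i=\omega_i,\qquad M_i\dot\omega_i=f_i(\omega_i)+\xi_i(t)-p_{e,i}, \tag{2}$$
where $f_i(0)=0$ and $\xi\in C^1([0,\infty))$. The *nonlinear* power flows are $p_{e,i}=\sum_jB_{ij}\sin(\theta_i-\theta_j)$, and the *linearized* flows are $p_e=L_B\theta$. The blended dynamics is
$$M_\Sigma\dot\omega_b=\sum_i\big(f_i(\omega_b)+\xi_i(t)\big),\qquad\omega_b(0)=\bar\omega(0). \tag{3}$$
The *coherence error* is $\max_i|\omega_i-\omega_b|$. A solution has a *steady start* if all $\omega_i(0)$ are equal and $\dot\omega(0)=0$.

## 3 Problem Statement

Suppose that $\mu\le-f_i'/M_i\le L$ at every bus. Under linearized flows, Theorem 1 of [5] gives
$$\limsup_{t\to\infty}\max_i|\omega_i-\omega_b|\le\sqrt{32\chi}\,\Big(1+\frac L\mu\Big)\Big(1+\frac{4L^2}{\lambda_2}\Big)\frac{C_{\lim}}{\mu\sqrt{\lambda_2}}. \tag{4}$$
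One steep segment in one curve makes this estimate uninformative. There is also a physical reason for concern: a bus on such a segment holds its frequency almost constant while its neighbors move. This leads to our question. *Does high connectivity still enforce coherence when local damping may be arbitrarily strong?*

We keep only the lower limit.

**Assumption 1.** Each $f_i$ is continuously differentiable, and $f_i'(s)\le-\mu M_i$ for all $s\in\mathbb R$, where $\mu>0$.

This permits linear damping combined with any number of arbitrarily sharp smoothed relays.

## 4 Construction of the Retuned Dynamics

A bus can also obtain a steep slope by changing its gain. We use the velocity form of gain scheduling [16], in which changing the gain causes no jump in output power.

**Definition 1 (Retuned dynamics).** A *schedule* is a family of measurable, locally bounded functions $d_i(t)\ge\mu$. The associated dynamics is
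$$\dot\theta_i=\omega_i,\qquad M_i\dot\omega_i=q_i+\xi_i-p_{e,i},\qquad\dot q_i=-M_id_i(t)\dot\omega_i. \tag{5}$$

While $d_i$ is constant, $q_i$ follows an ordinary affine droop law. Under linearized flows, differentiating (5) yields
$$M\ddot\omega+M\operatorname{diag}(d_i(t))\,\dot\omega+L_B\omega=\dot\xi. \tag{6}$$
For this model we measure the spread $\operatorname{osc}\omega$. Any scalar reduced model misses some nodal frequency by at least half the spread.

**Remark 1.** Under Assumption 1, every solution of (2) solves (5) with $d_i(t)=-f_i'(\omega_i(t))/M_i$. An argument that uses only (6) and $d_i\ge\mu$ cannot distinguish the two models.

## 5 Characterization of Coherence Error

### 5.1 Results under Linearized Power Flows

Define
$$\gamma:=\frac{4\sqrt\chi}{\mu\sqrt{\lambda_2}}+\frac{650\,\chi^5\kappa^{5/2}}{\lambda_2}. \tag{7}$$

**Theorem 1.** *Consider (2) with linearized flows, under Assumption 1.*

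1. *If $C<\infty$ and the solution has a steady start, then for all $t\ge0$,*
$$\max_i|\omega_i-\omega_b|\le\gamma C,\qquad\operatorname{osc}\omega\le\gamma C,\qquad\max_i|\dot\omega_i|\le\tfrac12\gamma\sqrt{\lambda_2}\,C.$$
*On a finite horizon, $C$ may be taken over that horizon.*

2. *If $C_{\lim}<\infty$, then for every initial state,*
$$\limsup_{t\to\infty}\max_i|\omega_i-\omega_b|\le\gamma C_{\lim}.$$

3. *On every network and for every $C>0$, there are linear curves satisfying Assumption 1 and a disturbance of rate $C$ for which this limit superior equals $C/(\mu\sqrt{\lambda_2})$.*

Appendix A contains the proof.

When all lines are scaled by a large $k$, the worst error over all fixed curves is therefore $\Theta(k^{-1/2})$. The rate of change of frequency also stays bounded, uniformly in the curves. The leading constant $4\sqrt\chi$ replaces $\sqrt{32\chi}(1+L/\mu)$ in (4), which always exceeds $11\sqrt\chi$. The second constant in (7) is large and has not been optimized, so (4) can be numerically smaller for moderate slopes and connectivity.

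To state the result for retuned gains, we introduce the *fan* $F_k$. It has buses $0,1,\dots,N-1$ of unit inertia. Bus $0$ is joined to every other bus by a line of weight $k$. For $1\le i\le N-2$, buses $i$ and $i+1$ are joined by a line of weight $\mu^{1/2}k^{3/4}$. Every line becomes stronger as $k$ increases.

**Theorem 2.** *Consider (5) with linearized flows and a steady start.*

1. *If $\lambda_2\ge\mu^2$ and $C<\infty$, then for every schedule and all $t\ge0$,*
$$\operatorname{osc}\omega(t)\le c_1\,C\,\mu^{-N/2}\lambda_2^{(N-4)/4},$$
*where $c_1$ depends only on $N$ and on upper bounds for $\chi$ and $\kappa$.*

2. *There are $c_2,k_0>0$, depending only on $N$, such that the following holds for $k\ge k_0\mu^2$. The fan $F_k$ has $\chi=N$ and $k\le\lambda_2\le\lambda_N\le(N+1)k$. For each $C>0$, there are a piecewise constant schedule and a disturbance at bus $1$, of rate at most $C$, such that the solution from the zero state satisfies, at some time $t$,*
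$$\operatorname{osc}\omega(t)\ge c_2\,C\,\mu^{-N/2}k^{(N-4)/4}.$$

Appendix B contains the proof. On the same networks $F_k$, the two theorems give the following worst-case orders.

| Buses | 2 | 3 | 4 | 5 | $N$ |
|---|---|---|---|---|---|
| Fixed curves (error) | $k^{-1/2}$ | $k^{-1/2}$ | $k^{-1/2}$ | $k^{-1/2}$ | $k^{-1/2}$ |
| Retuned gains (spread) | $k^{-1/2}$ | $k^{-1/4}$ | $1$ | $k^{1/4}$ | $k^{(N-4)/4}$ |

The amplification comes from storage. In (6) the gains only dissipate energy, but a very large gain holds a frequency offset with almost no loss. Put $Q=\sqrt k/\mu$. Resonance first amplifies the disturbance by $Q$ at bus 1. Bus 2 is released for one period, receives a small push, and is held while bus 1 is recharged. After about $Q$ repetitions, its offset is of order $\sqrt Q$ times that of bus 1. Each further bus contributes another factor $\sqrt Q$. Theorem 1 shows that no choice of fixed curves can reproduce this cascade.

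**Remark 2.** The lower bound uses a schedule coordinated across buses. Its gains and duration depend on $k$, and no limit is placed on the outputs $q_i$. It shows what a lower limit on damping cannot guarantee, and makes no claim about any particular adaptive controller.

### 5.2 Results under Nonlinear Power Flows

Sinusoidal flows have finite capacity, so the disturbances must be restricted. Set $\rho:=(\lambda_N\gamma)^{-1/2}$ and $X:=\sup_t\max_i|\xi_i(t)|/M_i$.

**Assumption 2.** $(1+\chi)X+\gamma\sqrt{\lambda_2}\,C\le\lambda_2\rho/(4\chi)$.

**Theorem 3.** *Let the power flows be nonlinear.*

1. *Under Assumptions 1 and 2, system (2) admits a steady start with $\operatorname{osc}\theta(0)\le\rho$. From every such start and for all $t\ge0$,*
$$\operatorname{osc}\theta(t)<\rho,\qquad\max_i|\omega_i(t)-\omega_b(t)|\le2\gamma C.$$

2. *For each $k\ge k_0\mu^2$, Theorem 2(2) remains true for all sufficiently small $C$, with $c_2/2$ in place of $c_2$.*

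Appendix C contains the proof.

Under uniform scaling of the lines by $k$, Assumption 2 admits $X$ and $C$ of order $k^{3/4}$. For given $X$ and $C$, one threshold on $k$ thus works for all curves. The corresponding assumption in [5] admits amplitudes of order $k$ for fixed $L$, but the net imbalance it allows tends to zero as $L\to\infty$.

## 6 Conclusion

Under linearized flows and a positive lower limit on damping, the blended dynamics approximates a strongly coupled swing network uniformly over all fixed local damping curves. If the same slopes can be chosen freely in time, the worst spread over networks with bounded $\chi$ and $\kappa$ has order $\lambda_2^{(N-4)/4}$. Coherency-based reduction therefore needs no slope limit for fixed droop, whereas retuned droop on four or more buses needs some further restriction. We have not determined the best second constant in (7), or whether the exponent in Theorem 2 is attained by uniformly scaling a single network.

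## A Proof of Theorem 1

We examine a time at which an energy reaches its running maximum. An auxiliary first-order system shows that the frequencies nearly agree on average over the preceding window. A Popov integral then turns this average into a bound on the energy.

Write $g_i=-f_i$, $v=\dot\omega$ and $u=\dot\xi$. Solutions exist for all $t\ge0$, because the derivative of $|\omega|_M^2+|\theta|_B^2$ is at most $2\omega^T\xi$.

### A.1 Consensus at Arbitrary Speeds

**Lemma 4.** *Let $a\ge0$, and let $y\in C^1([0,t_1];\mathbb R^N)$ satisfy $|(L_By(0))_i|\le aM_i$ for all $i$. Suppose that $\dot y_i\le0$ whenever $(L_By)_i>aM_i$, and that $\dot y_i\ge0$ whenever $(L_By)_i<-aM_i$. Then $\operatorname{osc}y\le2\chi a/\lambda_2$ on $[0,t_1]$.*

*Proof.* We use a form of the potential in [13]. Let $\pi=M\mathbf 1/M_\Sigma$ and $G_{ij}=(e_i-\pi)^TL_B^+(e_j-\pi)$. For $x=L_B^+(e_i-\pi)$ we have $x_i-\bar x=|x|_B^2=G_{ii}$. Hence (1) and Cauchy–Schwarz give $|G_{ij}|\le1/(M_{\min}\lambda_2)$. The symmetric matrix $\Phi_{ij}=\chi/\lambda_2-M_\Sigma G_{ij}$ thus has entries in $[0,2\chi/\lambda_2]$, and its columns satisfy
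$$L_B\Phi_{\cdot j}=M\mathbf 1-M_\Sigma e_j.$$

Fix $b>a$ and put $m(t)=\max_{i,j}(y_i-y_j-b\Phi_{ij})$. Suppose $m(t)>0$, and let $(i,j)$ be any maximizing pair. Then $i\ne j$, the vector $y-b\Phi_{\cdot j}$ is largest at $i$, and $y+b\Phi_{\cdot i}$ is smallest at $j$. Applying $L_B$ gives
$$(L_By)_i\ge bM_i,\qquad(L_By)_j\le-bM_j.$$
This is impossible at $t=0$, so $m(0)\le0$. At later times it implies $\dot y_i-\dot y_j\le0$. The right derivative of $m$ is therefore nonpositive wherever $m>0$, so $m\le0$ throughout. Let $b\downarrow a$. ∎

### A.2 Energy at Its Running Maximum

Set $U=C\sqrt{M_\Sigma}$ and $V=U/\mu$, so that $|u|_{M^{-1}}\le U$. Define
$$\tau=\frac{\chi^{3/2}\sqrt{\lambda_N}}{\lambda_2},\qquad\Gamma=\tau\sqrt{\lambda_N}=\chi^{3/2}\kappa,\qquad\eta=\frac1{8\tau},\qquad T=648\,\Gamma^2\tau.$$
Since $\chi\ge2$, we have $\Gamma>2.8$. Differentiating (2) gives
$$M\dot v+\operatorname{diag}(g_i'(\omega_i))\,v+L_B\omega=u. \tag{8}$$
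For a steady start, the energy $E=|v|_M^2+|\omega|_B^2$ satisfies $E(0)=0$ and
$$\dot E\le2U|v|_M-2\mu|v|_M^2\le\mu\big(V^2-|v|_M^2\big). \tag{9}$$

Fix a finite horizon, and let $E$ attain its maximum $R^2$ over that horizon at $t_1$. We shall prove
$$R^2\le(4+2\mu T)V^2+\tfrac43\tau UR. \tag{10}$$
If $t_1\le T$, this follows by integrating (9). Otherwise set $t_0=t_1-T$. Since $E(t_0)\le E(t_1)$ and $\dot E(t_1)\ge0$, inequality (9) yields
$$\int_{t_0}^{t_1}|v|_M^2\,dt\le V^2T,\qquad|v(t_1)|_M\le V. \tag{11}$$
Below, $\langle\cdot\rangle$ denotes the time average over $[t_0,t_1]$.

### A.3 An Auxiliary System without Inertia

On $[0,t_1]$, define $y$, $\vartheta$ and $\psi=\theta-\vartheta$ by
$$g(y)+\eta M(y-\omega)+L_B\vartheta=\xi,\qquad\dot\vartheta=y+\psi/T,\qquad\vartheta(0)=\theta(0). \tag{12}$$
Each map $s\mapsto g_i(s)+\eta M_is$ has a globally Lipschitz $C^1$ inverse, so (12) has a unique $C^1$ solution. The steady start gives $y(0)=\omega(0)$.

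Comparing (12) with (2), we obtain
$$\dot\psi=\omega-y-\psi/T,\qquad L_B\psi=-\big(g(\omega)-g(y)\big)-\eta M(\omega-y)-Mv.$$
Because each $g_i$ is increasing and $|v|_M\le R$,
$$\frac12\frac d{dt}|\psi|_B^2\le-\eta|\omega-y|_M^2+R|\omega-y|_M-\frac{|\psi|_B^2}T\le\frac{R^2}{4\eta}-\frac{|\psi|_B^2}T.$$
As $\psi(0)=0$, it follows that
$$\frac{|\psi|_B}{T}\le\frac R{2\sqrt{\eta T}}=\frac R{18\Gamma}. \tag{13}$$

Next, differentiate the first equation of (12):
$$\big(g_i'(y_i)+\eta M_i\big)\dot y_i=w_i-(L_By)_i,\qquad w:=u+\eta Mv-L_B\psi/T.$$
By (1) and (13),
$$|w|_{M^{-1}}\le\nu:=U+\eta R+\frac{\sqrt{\lambda_N}\,R}{18\Gamma}.$$
Lemma 4 applies with $a=\nu/\sqrt{M_{\min}}$. Combined with (1), it gives
$$|y|_B\le\tau\nu=\tau U+R/8+R/18.$$
Finally, $\langle\omega\rangle=\langle y\rangle+\big(\langle\psi\rangle+\psi(t_1)-\psi(t_0)\big)/T$. Therefore
$$|\langle\omega\rangle|_B\le\tau U+\Big(\frac18+\frac1{18}+\frac1{6\Gamma}\Big)R\le\tau U+\frac R4. \tag{14}$$

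### A.4 A Popov Integral

On $[t_0,t_1]$, let $z=\omega-\omega(t_0)$ and
$$P(t)=\sum_i\int_{\omega_i(t_0)}^{\omega_i(t)}\big(s-\omega_i(t_0)\big)g_i'(s)\,ds.$$
Then $P\ge0$ and $P(t_0)=0$, whatever the slopes are. By (8),
$$\frac d{dt}\big(z^TMv+P\big)=|v|_M^2+z^Tu-z^TL_B\omega.$$
From (11) we have $|z|_M\le VT$. Integrating, discarding $P(t_1)$, and using (11) again gives
$$\langle z^TL_B\omega\rangle\le2V^2+\mu TV^2.$$
Moreover, $\langle|\omega|_B^2\rangle=\langle z^TL_B\omega\rangle+\omega(t_0)^TL_B\langle\omega\rangle$ and $|\omega(t_0)|_B\le R$. With (11) and (14), this yields
$$\langle E\rangle\le3V^2+\mu TV^2+R(\tau U+R/4).$$
Inequality (9) also gives $R^2\le\langle E\rangle+\mu TV^2/2$. These two estimates prove (10).

### A.5 Completion of the Proof

*Part 1.* By (10) and $\sqrt{4+2\mu T}\le2+\mu T/2$,
$$R\le\tfrac43\tau U+2V+\tfrac12TU\le2V+325\,\Gamma^2\tau U=\tfrac12\gamma C\sqrt{M_{\min}\lambda_2}.$$
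This gives the bound on $\dot\omega_i$. By (1) it also gives $|\omega_i-\bar\omega|\le\gamma C/2$, and hence the bound on the spread.

Summing (2) and subtracting (3), we find
$$M_\Sigma\frac d{dt}(\bar\omega-\omega_b)=-\sum_i\big(g_i(\omega_i)-g_i(\omega_b)\big).$$
If $\bar\omega-\omega_b>\gamma C/2$, every $\omega_i$ exceeds $\omega_b$, so this derivative is negative. The opposite case is symmetric. Since $\bar\omega(0)=\omega_b(0)$, we conclude that $|\bar\omega-\omega_b|\le\gamma C/2$, which proves Part 1.

*Part 2.* Fix $C'>C_{\lim}$ and a time $t_*$ after which the disturbance rate is at most $C'$. Let $(\hat\theta,\hat\omega)$ be a solution with a steady start at $t_*$. It exists because $\sum_ig_i$ is a bijection of $\mathbb R$ and the range of $L_B$ is $\mathbf 1^\perp$. Its blended trajectory $\hat\omega_b$ satisfies $\hat\omega_b-\omega_b\to0$ by Assumption 1.

The function $W=|\omega-\hat\omega|_M^2+|\theta-\hat\theta|_B^2$ obeys $\dot W\le-2\mu|\omega-\hat\omega|_M^2$. Thus $W$ converges and its first summand is integrable. Its second summand has bounded derivative, so the first is uniformly continuous and must tend to zero. Apply Part 1 to $\hat\omega$ and let $C'\downarrow C_{\lim}$.

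*Part 3.* Take $f_i(s)=-\mu M_is$, and choose $\phi$ with $L_B\phi=\lambda_2M\phi$ and $\max_i|\phi_i|=1$. Let $\xi=CM\phi\sin(\sqrt{\lambda_2}\,t)/\sqrt{\lambda_2}$. From the zero state, $\omega_b\equiv0$ and $\omega=a(t)\phi$, where
$$\ddot a+\mu\dot a+\lambda_2a=C\cos(\sqrt{\lambda_2}\,t).$$
The limiting amplitude is $C/(\mu\sqrt{\lambda_2})$. ∎

## B Proof of Theorem 2

### B.1 Normalization

Subtract the common initial frequency, set $x=M^{1/2}\omega$, and use $\sqrt{\lambda_2}\,t$ as time. Equation (6) becomes
$$\dot x=v,\qquad\dot v=-D(t)v-Kx+w,\qquad x(0)=v(0)=0. \tag{15}$$
Here $K=M^{-1/2}L_BM^{-1/2}/\lambda_2$ and $|w|\le C\sqrt{M_\Sigma}/\lambda_2$. The matrix $D$ is diagonal, with entries $D_i\ge\varepsilon:=\mu/\sqrt{\lambda_2}$, where $\varepsilon\le1$.

The nonzero eigenvalues of $K$ lie in $[1,\kappa]$. Its kernel is spanned by the unit vector $\phi$ with $\phi_i^2=M_i/M_\Sigma$. If $x_i=0$, then
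$$x^TKx\ge|x|^2-(\phi^Tx)^2\ge\phi_i^2|x|^2.$$
Every proper principal submatrix $K_S$ therefore has spectrum in $[1/\chi,\kappa]$.

In B.2 and B.3, $c$ denotes positive constants depending only on $N$ and on upper bounds for $\chi$ and $\kappa$.

### B.2 Path Length of Unforced Motions

A *free motion on a set $S$ of buses* is a solution of $\dot x=v$, $\dot v=-D_Sv-K_Sx$ in $\mathbb R^S$. Its energy $E=x^TK_Sx+|v|^2$ satisfies $\dot E=-2v^TD_Sv$. For a compact interval $J$, write $\Delta(J)=\int_Jv^TD_Sv\,dt$.

**Lemma 5.** *Let $n=\min(|S|,N-1)$. Every free motion on $S$ satisfies*
$$\int_J|v|\,dt\le c\,\varepsilon^{-(n+1)/2}\sqrt{\Delta(J)}. \tag{16}$$
*If $|S|<N$, it also satisfies*
$$\operatorname{diam}x(J)\le c\,\varepsilon^{-1/2}\sqrt{\Delta(J)}. \tag{17}$$

*Proof.* We use induction on $|S|$. The empty set and motions of zero energy are trivial. Abbreviate $\Delta=\Delta(J)$.

*Step 1: Removing buses whose travel is known.* Split $S=S'\sqcup I$ with $|S'|=n-1$, and put $\ell=\int_J|v_I|$. We claim that
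$$\int_J|v|\le c\,\varepsilon^{-n/2}(\sqrt\Delta+\ell),\qquad\operatorname{diam}x(J)\le c\,\varepsilon^{-1/2}(\sqrt\Delta+\ell). \tag{18}$$
This is immediate if $S'$ is empty. Otherwise let $H=K_{S'}^{-1}K_{S'I}$, $z=x_{S'}+Hx_I$ and $p=v_{S'}$. Then $|H|\le c$ and
$$\dot z=p+Hv_I,\qquad\dot p=-D_{S'}p-K_{S'}z.$$

Variation of constants gives $p=p^\circ+\int_Jp^s\,ds$. Here $p^\circ$ is the velocity of the free motion on $S'$ with the initial state of $(z,p)$. The function $p^s$ is the velocity of the free motion started at time $s$ from $(Hv_I(s),0)$, extended by zero before $s$.

Write $\|p\|^2=\int_Jp^TD_{S'}p$. The energy identity gives $\|p^s\|\le c|v_I(s)|$, and Minkowski's inequality then gives $\|p^\circ\|\le\sqrt\Delta+c\ell$. Apply the induction hypothesis to $p^\circ$ and to each $p^s$, and integrate in $s$. This bounds both $\int_J|p|$ and the integral of $p$ over any subinterval. Adding the travel $\ell$ of the buses in $I$ proves (18).

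*Step 2: Intervals with little dissipation.* Let $E_0$ be the energy at the left end of $J$. We claim that there is a constant $\delta\in(0,1/6]$, with the same dependence as $c$, such that $\Delta\le\delta\varepsilon E_0$ implies
$$\int_J|v|\le c\,\varepsilon^{-n/2}\sqrt\Delta,\qquad\operatorname{diam}x(J)\le c\,\varepsilon^{-1/2}\sqrt\Delta. \tag{19}$$
The other constants in this step do not depend on $\delta$. Normalize $E_0=1$, so that $|v|\le1$. On any subinterval of length at most $h$, Cauchy–Schwarz gives
$$\int|v|\le\sqrt{h\Delta/\varepsilon}. \tag{20}$$
We may thus assume that $J$ has length greater than one. In its first unit of time there is a point $s_0$ with $|v(s_0)|^2\le\delta$. At that point $x^TK_Sx\ge1-3\delta\ge1/2$.

Put $r=K_Sx$. Then $|r(s_0)|^2\ge1/(2\chi)$, so one coordinate of $r(s_0)$ is bounded away from zero. If $|S|=N$, the identity $\phi^Tr=0$ supplies a second such coordinate. In both cases there are a constant $\sigma>0$ and a set $I\subset S$ such that
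$$|S\setminus I|=n-1,\qquad|r_i(s_0)|\ge2\sigma\quad(i\in I).$$
Let $[s_0,s_1]\subset J$ be the longest interval starting at $s_0$ on which $|r_i|\ge\sigma$ for all $i\in I$. Each of these $r_i$ has constant sign there.

Set $h=3/\sigma$, and suppose first that $s_1-s_0>2h$. Fix $i\in I$. Integrating $\dot v_i=-D_iv_i-r_i$ over any subinterval of $[s_0,s_1]$ of length $h$ gives $\int D_i|v_i|\ge3-2=1$. On that subinterval, therefore,
$$\min|v_i|\le\int D_iv_i^2\le\Delta.$$
Choose $a\in[s_0,s_0+h]$ and $b\in[s_1-h,s_1]$ at which $|v_i|\le\Delta$. Integrating
$$\frac d{dt}\big(\tfrac12v_i|v_i|\big)=-D_iv_i|v_i|-r_i|v_i|$$
gives $\sigma\int_a^b|v_i|\le\Delta+\Delta^2\le2\sqrt\Delta$.

Hence (18) applies on $[s_0+h,s_1-h]$ with $\ell\le c\sqrt\Delta$. Using (20) on the remaining short intervals, we obtain the bounds (19) on the part of $J$ up to $s_1$. If $s_1-s_0\le2h$, the same conclusion follows from (20) alone.

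In particular, $|r(s_1)-r(s_0)|\le c\sqrt\delta$. Fix $\delta$ so that this is less than $\sigma$. Then $|r_i(s_1)|>\sigma$ for all $i\in I$, so $s_1$ must be the right end of $J$. This proves (19).

*Step 3: General intervals.* It remains to treat $\Delta>\delta\varepsilon E_0$. If $|S|<N$, then $\operatorname{diam}x(J)\le2\sqrt{\chi E_0}$, which gives (17).

For (16), cut $J$ into consecutive pieces $J_0,J_1,\dots$ with initial energies $E_l$ and $\Delta(J_l)=\delta\varepsilon E_l$, allowing less dissipation in the last piece. Then $E_l=(1-2\delta\varepsilon)^lE_0$. There are finitely many pieces because $D$ is bounded on $J$. We claim that
$$\sum_l\sqrt{\Delta(J_l)}\le c\sqrt{\Delta/\varepsilon}.$$
With at most $2/\varepsilon$ pieces, this is Cauchy–Schwarz. Otherwise at least $1/\varepsilon$ pieces are complete, so $\Delta\ge\frac12(1-e^{-2\delta})E_0$. The geometric series bounds the left side by $\sqrt{E_0/(\delta\varepsilon)}$, and the claim follows again. Summing (19) over the pieces proves (16). ∎

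### B.3 The Upper Bound

Let $(x,v)$ solve (15), and fix $t_1$. Solve $\dot y=p$, $\dot p=Dp-Ky$ backward from $(y,p)(t_1)=(x,v)(t_1)$. Direct differentiation gives
$$\frac d{dt}\big(x^TKy+v^Tp\big)=p^Tw.$$
With $E_1=(x^TKx+|v|^2)(t_1)$, it follows that $E_1\le\sup|w|\int_0^{t_1}|p|$.

The function $s\mapsto y(t_1-s)$ is a free motion on all $N$ buses for the reversed schedule. Its initial energy is $E_1$, so Lemma 5 gives $\int_0^{t_1}|p|\le c\,\varepsilon^{-N/2}\sqrt{E_1}$. Hence $\sqrt{E_1}\le c\,\varepsilon^{-N/2}\sup|w|$. By (1), at the corresponding original time,
$$\operatorname{osc}\omega\le2\sqrt{E_1/M_{\min}}\le c\,\varepsilon^{-N/2}C/\lambda_2.$$
This proves Part 1.

### B.4 The Lower Bound

Now set $n=N-1$, $\varepsilon=\mu/\sqrt k$ and $\beta=\sqrt\varepsilon$. Constants depend only on $N$, and we choose $k_0$ large enough that $\beta$ is small.

The Laplacian of $F_k$ is $kK$, where $K$ is the Laplacian of a unit-weight star plus $\beta$ times that of a path. The star has nonzero eigenvalues in $[1,N]$, and the path Laplacian has norm at most $4$. This gives the stated eigenvalue bounds when $\beta\le1/4$.

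Use $\sqrt k\,t$ as time and write $\omega=(C/k)x$. We obtain (15) with this $K$, with $D_i\ge\varepsilon$, and with an input at bus 1 satisfying $|w_1|\le1$. It suffices to reach $x_n-x_0\ge c\beta^{-N}$.

*Ideal moves.* A *move* specifies a duration, a continuous admissible input, and a set of *held* buses. Each held bus has $v_i$ reset to zero and $x_i$ kept fixed. The other buses follow (15) with $D_i=\varepsilon$.

Every finite sequence of moves can be approximated by a schedule. To see this, give the held buses a large constant gain $d$. The square root of $x^TKx+|v|^2$ grows at rate at most $|w|$, so $v$ and $Kx$ are bounded independently of $d$. At time $t$ into a move, a held bus therefore has $|v_i|=O(e^{-dt}+1/d)$, with a constant depending on the sequence. Its displacement and final velocity tend to zero as $d\to\infty$. The other buses converge to their ideal motion by continuous dependence. The same energy estimate lets us smooth the finitely many jumps of $w_1$ with arbitrarily small effect.

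Let $\mathcal R_j$ be the closure of the set of states reached from zero by finitely many moves that all hold bus $0$ and every bus above $j$. Such moves are continuous affine maps, so they preserve $\mathcal R_j$.

The submatrix of $K$ on $\{1,\dots,j\}$ is $K_j=I+\beta P_j$, where $0\le P_j\le4I$ and, for $j\ge2$, $(P_j)_{j,j-1}=-1$. Let $h_j$ be the vector supported on $\{1,\dots,j\}$ with $j$th entry $1$ and $(Kh_j)_i=0$ for $1\le i<j$. Then $h_j=e_j+O(\beta)$. We prove by induction that
$$(A_jh_j,0)\in\mathcal R_j\quad\text{for some }A_j\ge c\,\beta^{-(j+1)}. \tag{21}$$

*First bus.* Release only bus 1 and apply $w_1=\cos(\sqrt{K_{11}}\,t)$. The motion converges to a sinusoid of amplitude $1/(\varepsilon\sqrt{K_{11}})$. Its positive peak gives (21) for $j=1$.

*Induction step.* Suppose that $(ah_j,0)\in\mathcal R_j$. Without input, this state is fixed by every move that releases only buses among $1,\dots,j-1$. Superposition and the induction hypothesis give
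$$(ah_j+A_{j-1}h_{j-1},\,0)\in\mathcal R_j.$$
From this state, make three moves with zero input, holding all buses not mentioned.

1. Release buses $1,\dots,j-1$ for time $\pi/2$.
2. Release buses $1,\dots,j$ for time $2\pi$.
3. Release buses $1,\dots,j-1$ for a time tending to infinity.

The first move fixes $(h_j,0)$. It sends $(h_{j-1},0)$ to $(O(\beta),\,-e_{j-1}+O(\beta))$, with both $j$th entries exactly zero.

For the second move, $\sqrt{K_j}=I+\beta P_j/2+O(\beta^2)$. Thus
$$\cos(2\pi\sqrt{K_j})=I+O(\beta^2),\qquad K_j^{-1/2}\sin(2\pi\sqrt{K_j})=\pi\beta P_j+O(\beta^2).$$
The damping $\varepsilon=\beta^2$ changes the flow over this time by $O(\beta^2)$. By linearity, the second move ends with $x_j$ equal to
$$a'=\alpha a+bA_{j-1},\qquad\alpha=1+O(\beta^2),\quad b=\pi\beta+O(\beta^2),$$
where $\alpha$ and $b$ do not depend on $a$. During the third move the released buses converge to equilibrium, so $(a'h_j,0)\in\mathcal R_j$.

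Start from $a=0$ and repeat this cycle $m=\lceil\beta^{-2}\rceil$ times. The powers $\alpha^l$ with $l<m$ are bounded below by a positive constant. We therefore reach
$$A_j=bA_{j-1}\sum_{l<m}\alpha^l\ge cA_{j-1}/\beta,$$
which proves (21). At $j=n$ we have $x_0=0$ and $x_n\ge c\beta^{-N}$. Approximating this state by an actual schedule and disturbance proves Part 2. ∎

## C Proof of Theorem 3

*Part 1.* Write $g_i=-f_i$ and
$$\zeta_i(\theta)=\sum_jB_{ij}\big(\theta_i-\theta_j-\sin(\theta_i-\theta_j)\big).$$
The nonlinear system is the linearized one with disturbance $\xi+\zeta$. Since $\sum_i\zeta_i=0$, the blended dynamics is unchanged. Also $\sum_jB_{ij}\le\lambda_NM_i$, so whenever $\operatorname{osc}\theta\le\rho$,
$$\frac{|\zeta_i|}{M_i}\le\frac{\lambda_N\rho^3}6,\qquad\frac{|\dot\zeta_i|}{M_i}\le\frac{\lambda_N\rho^2}2\operatorname{osc}\omega=\frac{\operatorname{osc}\omega}{2\gamma}. \tag{22}$$
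Put $a=(1+\chi)X+\gamma\sqrt{\lambda_2}\,C+\lambda_N\rho^3/6$. By (7), $\rho^2\le1/(\chi\kappa)$. Assumption 2 then gives
$$2\chi a/\lambda_2\le\rho/2+\rho/3=5\rho/6. \tag{23}$$

The frequency $\omega_s$ of a steady start solves $\sum_ig_i(\omega_s)=\sum_i\xi_i(0)$. The numbers $g_i(\omega_s)$ share a sign, so $|g_i(\omega_s)|\le M_\Sigma X\le\chi M_iX$. If $\operatorname{osc}\theta\le\rho$, the vector
$$F(\theta)=\xi(0)-g(\omega_s\mathbf 1)+\zeta(\theta)$$
has zero sum and satisfies $|F_i|\le aM_i$. Lemma 4, applied to a constant vector, and (23) show that $L_B^+F$ maps the compact convex set $\{\theta:\mathbf 1^T\theta=0,\ \operatorname{osc}\theta\le\rho\}$ into itself. Brouwer's theorem gives a steady start. Moreover, every steady start with $\operatorname{osc}\theta(0)\le\rho$ satisfies $|(L_B\theta(0))_i|\le aM_i$ and $\operatorname{osc}\theta(0)\le5\rho/6$.

Consider any interval $[0,t_1]$ on which $\operatorname{osc}\theta\le\rho$, and let $C'$ be the largest rate of $\xi+\zeta$ per unit inertia there. Theorem 1 and (22) give $C'\le C+C'/2$, so $C'\le2C$. On this interval the coherence error is thus at most $2\gamma C$, and $|\dot\omega_i|\le\gamma\sqrt{\lambda_2}\,C$.

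Now rewrite (2) as
$$g_i(\dot\theta_i)=\xi_i+\zeta_i-M_i\dot\omega_i-(L_B\theta)_i.$$
The first three terms on the right have total magnitude at most $aM_i$, and $g_i(s)$ has the sign of $s$. Lemma 4 therefore applies to $\theta$ and gives $\operatorname{osc}\theta\le5\rho/6$ on $[0,t_1]$. By continuity, $\operatorname{osc}\theta$ never reaches $\rho$, and the bounds hold for all time.

*Part 2.* Fix $k$, and take the schedule, disturbance $\xi$ and finite horizon from Theorem 2(2) with $C=1$. Drive the nonlinear system (5) from the zero state by $C\xi$. Its vector field is uniformly Lipschitz on this horizon, so the solution is $O(C)$ by Grönwall's inequality. Since $\zeta(\theta)=O(|\theta|^3)$, a second application shows that it differs from the linearized solution by $O(C^3)$. For sufficiently small $C$, at least half of the linearized spread remains. ∎
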